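# Covariance-Aware Mean Estimation under Concentrated Differential Privacy with Nearly Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time estimator for the mean of a subgaussian distribution with unknown covariance that satisfies $\rho$-zero-concentrated differential privacy (zCDP) and uses nearly linearly many samples. If $\|\mu\|_2\le R$ and $R^{-2}I\preceq\Sigma\preceq R^2I$, it achieves Mahalanobis error $\alpha$ from

$$n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+d\Big(\frac{\log R}{\rho}\Big)^{1/3}+\sqrt{\frac{d\log R}{\rho}}\Big)$$

samples. This is optimal up to a factor $\tilde O(\log^{1/3}R)$. Earlier efficient zCDP estimators use $d^{3/2}$ samples. The linear-sample estimator of Brown, Hopkins, and Smith (2023) satisfies only approximate differential privacy.

With other parameters, the same algorithm is $(\varepsilon,\delta)$-differentially private and needs no bounds on $\mu$ or $\Sigma$. For constant $\alpha$ and $\varepsilon$, and with $L=\log(1/\delta)$, it lowers their sample complexity from $dL$ to $\tilde O(d+(dL)^{2/3}+L)$. Our algorithm solves semidefinite programs and is slower than theirs.

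## 1 Introduction

We ask how strong a privacy guarantee an efficient mean estimator can offer when it has about as many samples as dimensions.

**Problem 1 (Covariance-Aware Mean Estimation).** The input is $n$ independent draws from a subgaussian distribution on $\mathbb R^d$, whose mean $\mu$ and covariance $\Sigma\succ0$ are unknown. Find $\tilde\mu$ with $\|\tilde\mu-\mu\|_\Sigma:=\|\Sigma^{-1/2}(\tilde\mu-\mu)\|_2\le\alpha$.

**Definition 2 (Privacy).** Two data sets are *adjacent* if one is obtained from the other by replacing one point. Let $P,P'$ range over the output laws of an algorithm on adjacent data sets.

- The algorithm is *$(\varepsilon,\delta)$-DP* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.
- It is *$\rho$-zCDP* [BS16] if the Rényi divergences satisfy $D_a(P\|P')\le\rho a$ for all $a>1$.

Concentrated privacy gives an $(\varepsilon,\delta)$ guarantee for every $\delta$ at once, and it allows no event of complete disclosure. It requires some prior bound $R$ on the parameters, so one wants a mild dependence on $R$.

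The standard zCDP approach to Problem 1 first releases a preconditioner for $\Sigma$. This step takes about $d^{3/2}\sqrt{(\log R)/\rho}$ samples [KLSU19]. Under approximate DP it can be avoided. Brown, Hopkins, and Smith [BHS23] ("BHS") gave a fast estimator that needs

$$n\gtrsim\frac d{\alpha^2}+\frac{d\sqrt L}{\alpha\varepsilon}+\frac{dL}{\varepsilon},\qquad L=\log(1/\delta).$$

Our main result strengthens their privacy guarantee to zCDP and keeps the dependence on $d$ nearly linear. Below, $\alpha,\varepsilon,\rho\le1$ and $\beta$ is the failure probability. The notation $\tilde O$ hides powers of $\log(n/\beta)$. It does not hide powers of $L$ or $\log R$.

**Theorem 3 (Informal, see Theorem 5(b)).** A polynomial-time $\rho$-zCDP algorithm solves Problem 1 whenever $\|\mu\|_2\le R$ and $R^{-2}I\preceq\Sigma\preceq R^2I$, using

$$n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+d\Big(\frac{\log R}{\rho}\Big)^{1/3}+\sqrt{\frac{d\log R}{\rho}}\Big).$$

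The first, second and fourth terms are necessary up to logarithmic factors, even for known $\Sigma$ [KLSU19, BS16]. The third is at most $\log^{1/3}R$ times the second. We know of no earlier efficient zCDP estimator for this problem with nearly linear sample complexity.

The same construction also improves the dependence on $\delta$ for unrestricted distributions.

**Theorem 4 (Informal, see Theorem 5(c)).** For every $\delta$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm solves Problem 1 using

$$n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\Big(\frac{dL}\varepsilon\Big)^{2/3}+\frac L\varepsilon+\min\Big\{\frac d{\alpha^2\varepsilon},\frac{d^{3/4}\sqrt L}{\alpha\varepsilon}\Big\}\Big).$$

The last term can be dropped if $\alpha$ is constant, if $\varepsilon$ is constant, or if $L\le\sqrt d$. When $\delta\le\beta/n$, the formal bound is within a constant factor of that of BHS or better, logarithms included.

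We do not retain their running time. Ours is a large fixed polynomial in the input length and $1/\beta$.

### 1.1 Our Techniques

**Background: two obstacles.** Following [BGSUZ21], BHS release a Gaussian whose mean and covariance are stable functions of the data. This does not give zCDP, because two Gaussians with different covariances have infinite Rényi divergence at high orders.

There is a second obstacle. To exclude complete disclosure over $R^{O(d)}$ possible outputs, we must control events of probability $R^{-O(d)}$. This means reasoning about $k\approx\sqrt{d(\log R)/\rho}$ changes to the data. BHS charge $d/n$ for the effect of each change on the covariance, so they need $n\gtrsim dk$. That is $d^{3/2}$ again.

**Intertwined densities.** BHS build families of subsets that intertwine on adjacent inputs. We build families of *output densities* that do so. For each level $\ell\le k$ we define a sub-probability density $q_\ell(x,\cdot)$. At every output $y$, the value $q_\ell(x,y)$ is at most slightly larger than $q_{\ell+1}(x',y)$. We draw $\ell$ at random. Exponential tails for $\ell$ give approximate DP, and Gaussian tails give concentrated DP.

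**A min–max energy.** The exponent of the empirical Gaussian is the maximum, over affine functions, of a sum with one term per data point. We let a minimizing player delete $\ell$ terms and a maximizing player delete further terms at a price. A deletion by the maximizer can be handed to the minimizer at the next level, which gives intertwining.

We relax the maximization using sums of squares. On subgaussian data, one can certify that no $k$ points carry much of the variance in any direction, once $n\ge\tilde O(d+(dk)^{2/3}+k)$. The maximizer then gains nothing at typical outputs.

**Sampling.** The resulting densities have heavier tails than a Gaussian. We dominate them by a mixture of Gaussians shifted along integer combinations of the data points. Local search identifies a dominating component, which allows exact rejection sampling.

### 1.2 Related Work

**Covariance-aware estimation.** Exponential-time approximate-DP estimators use about $d/\alpha^2+d/(\alpha\varepsilon)+L/\varepsilon$ Gaussian samples [BGSUZ21]. Duchi, Haque, and Kuditipudi [DHK23] obtained a fast estimator concurrently with BHS. Anderson et al. [ABMT25] separate $L$ from $d$ in polynomial time for Gaussians, at the price of $d^2/\alpha^2$ samples.

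**Sparse singular values.** Diakonikolas, Hopkins, Pensia, and Tiegel [DHPT24] introduced certificates of the kind we use and suggested that they might improve private estimators. Section 5 follows their strategy of bounding Schatten norms and then transferring from Gaussian to subgaussian data. We prove the version that our proof system needs. The iterated Khintchine argument in Appendix B is also a known method; see [BLNvH25].

There is some evidence that the term $(dL/\varepsilon)^{2/3}$ is a computational barrier. Our algorithm always fails on data contained in a hyperplane. By group privacy, for small $\delta$ any $(\varepsilon,\delta)$-DP algorithm with this property almost always fails when only $j\approx L/(2\varepsilon)$ points lie off a hyperplane. If it succeeds on Gaussian data, it therefore detects a planted sparse vector. That task is conjectured to be hard for $n\ll(dj)^{2/3}$ [MW21]. We claim no lower bound for general estimators.

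**Privacy tools.** Sum-of-squares scores of low sensitivity come from [HKM22, HKMN23]. Families of functions indexed by a number of deletions appear in [FDY22, LRST25]. Repeating a mechanism a random number of times is due to [LT19]. Mixing with a uniform output to remove a tiny $\delta$ is folklore.

## 2 Main Result and Analysis

Let $K$ be a known bound on the subgaussian parameter (Appendix A). The constants $K_1,K_2$, and those hidden by $\lesssim$ and $\asymp$, depend only on $K$. Fix $\beta\in(0,1/2)$ and set

$$N=\lceil3600/\beta\rceil,\qquad\Lambda=\log(4nN),\qquad\bar d=d+\lceil\Lambda\rceil,$$

$$\chi(k)=\bar d+\min\Big\{k\sqrt{\bar d\Lambda},\ \Lambda\sqrt{k(\bar d\sqrt n+n)}\Big\},\qquad \mathrm{err}=\sqrt{\frac{d+\log(1/\beta)}n}+\frac{\bar d\sqrt\Lambda}{\varepsilon n}.$$

**Theorem 5 (Main Theorem).** Let $\varepsilon\in(0,1]$. In each part below, assume

$$n\ge K_2\big(\bar d\Lambda/\varepsilon+\chi(k)\big).\tag{1}$$

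The privacy statements hold for all inputs. The error bounds hold with probability $1-\beta$ on i.i.d. subgaussian data with $\Sigma\succ0$.

**(a) Gaussian privacy curve.** Let $t_*\ge\Lambda$ and $k\asymp\sqrt{t_*\Lambda}/\varepsilon$. Algorithm 1 is $(\varepsilon\sqrt{1+t},\ \varepsilon e^{-t})$-DP simultaneously for all $t\in[0,t_*]$, and $\|\tilde\mu-\mu\|_\Sigma\lesssim\mathrm{err}$.

**(b) Concentrated privacy.** Let $\rho\in(0,1]$, $R\ge2$, $\varepsilon\asymp\sqrt\rho$ and $k\asymp\sqrt{d\Lambda\log(Rn/\beta)/\rho}$. A post-processing of Algorithm 1 is $\rho$-zCDP. If $\|\mu\|_2\le R$ and $R^{-2}I\preceq\Sigma\preceq R^2I$, then $\|\tilde\mu-\mu\|_\Sigma\lesssim\mathrm{err}$.

**(c) Approximate privacy.** Let $\delta\in(0,1)$ and $k\asymp\log(1/(\beta\delta))/\varepsilon$. Algorithm 1 is $(\varepsilon,\delta)$-DP, and

$$\|\tilde\mu-\mu\|_\Sigma\lesssim\mathrm{err}+\frac1n\sqrt{\bar d\,\chi(k)/\varepsilon}.$$

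On every rational input, the expected running time is polynomial in the input length and $1/\beta$, and in part (b) also in $\log R$.

The condition $n\ge K_2\chi(k)$ holds once $n\ge\tilde O(d+(dk)^{2/3}+k)$. This gives Theorem 3. For Theorem 4, bound the last error term using either $\chi(k)\le n$ or $\chi(k)\le\bar d+k\sqrt{\bar d\Lambda}$. The comparison with BHS for $\delta\le\beta/n$ follows from $\Lambda\lesssim L$ and $\chi(k)\lesssim k\bar d$.

**Parameters.** The algorithm uses $\eta\in(0,1]$, $\nu\ge0$, $\lambda,\gamma>0$ and an integer $k\ge2$. Put

$$\psi(j)=\eta j+\nu j^2,\qquad\tau=8\sqrt{\lambda\Lambda}.$$

All lemmas about the algorithm assume

$$n\ge6k,\qquad\tau^2\le\eta,\qquad\gamma\tau\le\eta.\tag{2}$$

In particular $\lambda\le\eta/64$. For Theorem 5 we take $\lambda=K_1\bar d/n$ and $\xi=K_1\chi(k)/n$, with $K_1\ge1$ from Lemma 11, together with the following values.

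| Part | $\eta$ | $\nu$ | $k$ | $\gamma$ |
|---|---|---|---|---|
| (a), (b) | $\varepsilon/210$ | $\eta^2/\Lambda$ | $\lceil3\sqrt{t_*\Lambda}/\eta\rceil$ | $\eta/\tau$ |
| (c) | $\varepsilon/28$ | $0$ | $\lceil\log(3N^2/\delta)/\eta\rceil$ | $\min\{\eta/\tau,\sqrt{\eta/(12\xi)}\}$ |

For $K_2$ large, (1) implies both (2) and $\xi\le1/4$.

> **Algorithm 1: Private Mean Estimation**
>
> 1. Draw $T$ uniformly from $\{0,\dots,N-1\}$.
> 2. Repeat the following trial up to $T$ times, independently. Draw $\ell\in\{0,\dots,k\}$ with probability $\varpi_\ell\propto e^{-\psi(\ell)}$ and run $\mathtt{Sample}(x,\ell)$ (Algorithm 2). If it returns a point, output that point and stop.
> 3. Output $\mathtt{FAIL}$.

### 2.1 Privacy Analysis

We use one property of the subroutine, proved in Section 4. Let $\Delta_\ell=\psi(\ell+1)-\psi(\ell)\ge\eta$.

**Lemma 6 (Intertwining).** $\mathtt{Sample}(x,\ell)$ returns a point according to a sub-probability density $q_\ell(x,\cdot)$, and otherwise returns nothing. For adjacent $x,x'$, every $\ell<k$ and every $y$,

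$$q_\ell(x,y)\le e^{13\Delta_\ell}\,q_{\ell+1}(x',y).$$

**Lemma 7 (Main Privacy Claim).** For every $j\in\{1,\dots,k\}$, Algorithm 1 is $\big(28(\eta+2\nu j),\ 3N^2e^{-\psi(j)}\big)$-DP.

*Proof.* One trial returns a point in $E\subseteq\mathbb R^d$ with probability $P_x(E)=\sum_\ell\varpi_\ell\int_Eq_\ell(x,y)\,dy$. Put $\varepsilon'=14(\eta+2\nu j)$ and $\delta'=e^{-\psi(j)}$.

For $\ell<j$, Lemma 6 gives $\varpi_\ell q_\ell(x,y)\le e^{\varepsilon'}\varpi_{\ell+1}q_{\ell+1}(x',y)$. Since $\psi$ is superadditive, $\sum_{\ell\ge j}\varpi_\ell\le\delta'$. Hence

$$P_x(E)\le e^{\varepsilon'}P_{x'}(E)+\delta',$$

and the same holds with $x$ and $x'$ exchanged.

Let $m_x=P_x(\mathbb R^d)$. Algorithm 1 fails with probability $\phi_0(m_x)$ and outputs a point of $E$ with probability $P_x(E)\phi_1(m_x)$, where

$$\phi_0(m)=\mathbb E(1-m)^T,\qquad\phi_1(m)=\mathbb E\sum_{0\le t<T}(1-m)^t.$$

On $[0,1]$, both functions are nonincreasing, at most $N$, and $N^2$-Lipschitz. The products $m\phi_0(m)=(1-(1-m)^N)/N$ and $m\phi_1(m)=1-\phi_0(m)$ are nondecreasing.

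Put $\bar m=\min\{1,m_x+\delta'\}$, so that $m_{x'}\le e^{\varepsilon'}\bar m$. For $i=0,1$, the two monotonicity properties give $\phi_i(\bar m)\le e^{\varepsilon'}\phi_i(m_{x'})$. The Lipschitz bound gives $\phi_i(m_x)\le\phi_i(\bar m)+N^2\delta'$. Therefore

$$\phi_0(m_x)\le e^{\varepsilon'}\phi_0(m_{x'})+N^2\delta',$$

$$P_x(E)\phi_1(m_x)\le e^{2\varepsilon'}P_{x'}(E)\phi_1(m_{x'})+2N^2\delta'.$$

Adding these covers events that contain $\mathtt{FAIL}$. ∎

*Proof of privacy in Theorem 5.* For **(c)**, take $j=k$ in Lemma 7.

For **(a)**, take $j=\lceil(2\Lambda+\sqrt{t\Lambda})/\eta\rceil\le k$. Then $\psi(j)\ge2\Lambda+t$, so $3N^2e^{-\psi(j)}\le e^{-t}/n\le\varepsilon e^{-t}$. Also $\nu j\le\eta(3+\sqrt t)$, so

$$28(\eta+2\nu j)\le28\eta(7+2\sqrt t)\le\varepsilon\sqrt{1+t}.$$

For **(b)**, let $\mathcal G$ consist of $\mathtt{FAIL}$ and the grid of spacing $1/(Rn\sqrt d)$ in $[-3R,3R]^d$. Choose $t_*\asymp d\log(Rn/\beta)$ so that $t_*\ge\Lambda$ and $e^{-t_*}\le\beta/(4|\mathcal G|)$. Run the algorithm of (a) and round any returned point to the nearest grid point. With probability $\beta/4$, replace the result by a uniform element of $\mathcal G$.

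Let $P,P'$ be the resulting laws on adjacent inputs. Every outcome $o$ has probability at least $e^{-t_*}$, so (a) gives

$$P(o)\le\big(e^{\varepsilon\sqrt{1+t_*}}+\varepsilon\big)P'(o)\le e^{2\varepsilon\sqrt{1+t_*}}P'(o).$$

Thus the algorithm is $(\varepsilon_t,\varepsilon e^{-t})$-DP for *all* $t\ge0$, where $\varepsilon_t=2\varepsilon\sqrt{1+t}$.

We finish with the standard link between subgaussian privacy loss and zCDP [BS16]. Let $\mathcal L=\log(P/P')$. The event $E=\{\mathcal L>2\varepsilon_t\}$ satisfies $P(E)\le e^{-\varepsilon_t}P(E)+\varepsilon e^{-t}$, so $P(E)\le2e^{-t}$. By symmetry,

$$P(\mathcal L<-2\varepsilon_t)\le P'(\mathcal L<-2\varepsilon_t)\le2e^{-t}.$$

Hence $\mathbb E_Pe^{u(\mathcal L-\mathbb E_P\mathcal L)}\le e^{C_0\varepsilon^2u^2}$ for all real $u$ and an absolute constant $C_0\ge1$. Taking $u=-1$ and using $\mathbb E_Pe^{-\mathcal L}=1$ shows $\mathbb E_P\mathcal L\le C_0\varepsilon^2$. Taking $u=a-1$ then gives $D_a(P\|P')\le C_0\varepsilon^2a$. Set $\varepsilon=\sqrt{\rho/C_0}$. ∎

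### 2.2 Accuracy Analysis

Write $a_i=(1,x_i)\in\mathbb R^{d+1}$. We identify an affine function $f$ on $\mathbb R^d$ with its coefficient vector, so that $f(x_i)=\langle f,a_i\rangle$. For $w\in[0,1]^n$, let $|w|=\sum_iw_i$ and $A_w=\sum_iw_ia_ia_i^\top$.

For $S\subseteq[n]$, let $A_S=A_{\mathbf 1_S}$, let $\mu_S$ be the mean of the points in $S$, and let $C_S=\sum_{i\in S}(x_i-\mu_S)(x_i-\mu_S)^\top$. For $S=[n]$ we write $A$, $\mu_x$ and $C$.

**Definition 8 (Certified Inequality).** Let $P,P'$ be polynomials in $s\in\{0,1\}^n$ and a real vector $v$. We write $P\le_bP'$ if, as functions of $(s,v)$,

$$P'-P=\sum_jp_j^2+(b-|s|)\sum_j(p'_j)^2.$$

Here the $p_j$ and $p_j'$ are affine in $v$, the $p_j$ have degree at most $5$ in $s$, and the $p'_j$ have degree at most $4$ in $s$.

One should think of $s$ as marking at most $b$ deleted points. Usually $v$ is the affine function $f$.

**Definition 9 (Spread).** For $\xi\le1/4$, a data set is *$\xi$-spread* if $A\succ0$, $a_i^\top A^{-1}a_i\le\lambda/2$ for all $i$, and

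$$\sum_is_if(x_i)^2\le_{6k}\xi\sum_if(x_i)^2.$$

The next two lemmas are proved in Sections 4.3 and 5.

**Lemma 10 (Sampling on Spread Data).** Suppose $x$ is $\xi$-spread and $\gamma^2n\ge4d$. Suppose also that $3\gamma^2\lambda\le\nu$ or $12\gamma^2\xi\le\eta$. Then for all $\ell\le k$:

1. $q_\ell(x,\cdot)$ has total mass at least $e^{-11\psi(\ell)}/(8e)$.
2. It has mass at most $2/N$ outside $\{y:\|y-\mu_x\|_C\le2(\sqrt d+\sqrt{2\Lambda})/(\gamma n)\}$.

**Lemma 11 (Subgaussian Data Are Spread).** For $K_1$ large enough, let $\lambda=K_1\bar d/n$, and suppose $\xi=K_1\chi(k)/n\le1/4$. With probability $1-\beta/4$, an i.i.d. subgaussian sample is $\xi$-spread, has $C\preceq2n\Sigma$, and has $\|\mu_x-\mu\|_\Sigma^2\lesssim(d+\log(1/\beta))/n$.

*Proof of accuracy in Theorem 5.* Condition on the event of Lemma 11. In both parameter settings $\gamma^2\ge\eta/3$ and $\eta n\ge\tau^2n\ge64d$, so $\gamma^2n\ge4d$. In (a) and (b) we have $3\gamma^2\lambda=3\eta^2/(64\Lambda)\le\nu$. In (c) we have $12\gamma^2\xi\le\eta$. So Lemma 10 applies.

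Since $\psi(\ell)\ge12\psi(\lfloor\ell/12\rfloor)$, we have $\sum_\ell e^{-\psi(\ell)}\le12\sum_\ell e^{-12\psi(\ell)}$. Hence $m_x\ge1/(96e)\ge1/300$.

The algorithm fails with probability $\phi_0(m_x)\le1/(Nm_x)\le300/N$. Since $\phi_1(m_x)\le1/m_x$, it outputs a point outside the ellipsoid of Lemma 10 with probability at most $600/N$. These two probabilities sum to at most $\beta/4$. Otherwise,

$$\|\tilde\mu-\mu_x\|_\Sigma\le\sqrt{2n}\,\|\tilde\mu-\mu_x\|_C\lesssim\frac{\sqrt{\bar d}}{\gamma\sqrt n}.$$

Substituting $\gamma$ and adding $\|\mu_x-\mu\|_\Sigma$ proves (a) and (c).

In (b), the error before rounding is at most $1$ when $K_2$ is large. The point then has Euclidean norm at most $2R$, and rounding moves it by at most $1/n$ in $\|\cdot\|_\Sigma$. The uniform replacement adds $\beta/4$ to the failure probability. ∎

### 2.3 Running Time

As in BHS, we idealize sampling from elementary distributions. We also treat elementary operations on reals as exact. We do not assume that semidefinite programs can be solved exactly.

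There are at most $N$ trials. Each trial performs linear algebra, one local search of expected polynomial length (Lemma 15), and three convex optimizations. Our analysis allows these optimizations to be approximate, and Lemma 18 shows that the required accuracy is attainable in polynomial time. Privacy and accuracy hold for arbitrary real data, with any routines that meet the same specifications.

## 3 Certifiably Good Weights

We first record the rules for certified inequalities.

- **(R1)** Certified inequalities are preserved by nonnegative combinations, by affine substitutions for $v$, and by decreasing $b$. They hold pointwise whenever $|s|\le b$.
- **(R2)** If $P(v)$ is a nonnegative quadratic polynomial, then $0\le_bMP$ whenever $M$ is $1-s_i$ or a monomial in $s$ of degree at most $5$. This is because $M=M^2$. Also $|s|^rP\le_bb^rP$ for $r\le4$, as one sees by factoring out $b-|s|$.
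- **(R3)** If $P\le_bP'$, then $P|_{s_i=1}\le_{b-1}P'|_{s_i=1}$. Indeed, the substitution turns $b-|s|$ into $(b-1-|s|)+s_i^2$.

The next definition strengthens the good weightings of BHS. It asks the leverage bound to survive further deletions.

**Definition 12 (Good Weights).** Let $0\le j\le2k$. A vector $w\in[0,1]^n$ is *$(j,\lambda')$-good* for $x$ if $|w|\ge n-j$, $A_w\succ0$, and for every $i$,

$$w_if(x_i)^2\le_{6k-j}\lambda'\sum_pw_p(1-s_p)f(x_p)^2.\tag{3}$$

Goodness is preserved when $j$ or $\lambda'$ increases.

**Lemma 13.** Let $w$ be $(j,\lambda')$-good for $x$, with $\lambda'\le2\lambda$.

1. Suppose $j<2k$ and $x'$ differs from $x$ at index $i^*$. Let $w'$ be $w$ with coordinate $i^*$ set to zero. Then $w'$ is $(j+1,\lambda')$-good for $x'$, and $\det A_{w'}\ge e^{-\eta}\det A_w$.
2. The set $S=\{i:w_i\ge1/2\}$ satisfies $|S|\ge n-2j$, $A_S\succ0$, and $a_i^\top A_S^{-1}a_i\le4\lambda$ for $i\in S$. Moreover, $d+1\le4\lambda n$ and $\det A_S\le e^{4\lambda j}\det A_w$.

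*Proof.* Setting $s=0$ in (3) gives $w_ia_i^\top A_w^{-1}a_i\le2\lambda$.

For part 1, this bound gives $\det A_{w'}\ge(1-2\lambda)\det A_w\ge e^{-\eta}\det A_w$. The constraints (3) for $w'$ follow from (R3) when $i\ne i^*$ and from (R2) when $i=i^*$.

For part 2, $|w|\ge n-j$ gives $|S^c|\le2j\le6k-j$. We may therefore set $s=\mathbf 1_{S^c}$ in (3), which yields $w_ia_ia_i^\top\preceq2\lambda A_S$. Summing over $i$ shows $A_S\succ0$, and the leverage bound follows. The leverages of $S$ sum to $d+1$, so $d+1\le4\lambda n$.

Finally, $A_S\preceq A_w+\sum_{i\in S}(1-w_i)a_ia_i^\top$. Concavity of $\log\det$ gives

$$\log\det A_S-\log\det A_w\le\sum_{i\in S}(1-w_i)a_i^\top A_w^{-1}a_i\le4\lambda j.\qquad∎$$

Set $\lambda_j=\lambda(1+j/(2k+1))$. For $0\le j\le2k$, we use a deterministic routine $\mathtt{Weights}(x,j)$ that approximately maximizes the determinant. Its specification is as follows.

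- It returns either a $(j,\lambda_{j+1})$-good vector $w$ or nothing. We set $V_j(x)=\det A_w$ in the first case and $V_j(x)=0$ in the second.
- Every $(j,\lambda_j)$-good vector $u$ satisfies $V_j(x)\ge e^{-\eta}\det A_u$.

Lemma 13 and the monotonicity of goodness give, for adjacent $x,x'$,

$$V_{j+1}(x')\ge e^{-2\eta}V_j(x)\quad(j<2k),\qquad V_{j'}(x)\ge e^{-\eta}V_j(x)\quad(j\le j'\le2k).\tag{4}$$

## 4 The Output Densities

Fix a candidate output $y\in\mathbb R^d$. For affine $f$, let

$$F_i(f)=\gamma\big(f(y)-f(x_i)\big)-\tfrac12f(x_i)^2.$$

As Section 4.3 shows, $\max_f\sum_iF_i(f)=\frac12(\gamma n)^2\|y-\mu_x\|_C^2$. This is the exponent of a Gaussian shaped like the data.

**Definition 14 (Energy and Density).** For $\ell\le k$, let $Q_\ell(x,y)$ be the infimum of those $t$ for which some $u\in[0,1]^n$ with $|u|\ge n-\ell$ satisfies

$$\sum_iu_i(1-s_i)F_i(f)\le_{6k-\ell}t+\psi(\ell+|s|).\tag{5}$$

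If $V_\ell(x)=0$, set $q_\ell(x,\cdot)=0$. Otherwise let $\tilde Q_\ell(x,y)\in[Q_\ell,Q_\ell+\eta]$ be computed deterministically, and set

$$q_\ell(x,y)=\frac{\sqrt n\,(\gamma n)^d}{4(2\pi)^{d/2}\sqrt{V_{2k-\ell}(x)}}\exp\big(-11\psi(\ell)-\tilde Q_\ell(x,y)\big).$$

The denominator is positive by (4). Its index decreases with $\ell$ so that (4) applies in the direction we need.

### 4.1 The Densities Are Intertwined

We prove the inequality of Lemma 6. Suppose $x,x'$ differ at $i^*$, and let $(t,u)$ satisfy (5) for $x$ at level $\ell$.

Apply (R3) with $s_{i^*}=1$. The term $i^*$ disappears from the left side, and the right side becomes $t+\psi(\ell+1+|s|-s_{i^*})$. The difference between $\psi(\ell+1+|s|)$ and this penalty is a nonnegative combination of monomials of degree at most $2$. So the same $t$, with $u_{i^*}$ set to zero, is feasible for $x'$ at level $\ell+1$. Thus

$$Q_{\ell+1}(x',y)\le Q_\ell(x,y).$$

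If $V_\ell(x)=0$, there is nothing more to prove. Otherwise (4) gives $V_{\ell+1}(x')>0$ and $V_{2k-\ell}(x)\ge e^{-2\eta}V_{2k-\ell-1}(x')$. The normalization and the approximation of $Q$ each cost a factor $e^\eta$. Hence

$$\frac{q_\ell(x,y)}{q_{\ell+1}(x',y)}\le e^{11\Delta_\ell+2\eta}\le e^{13\Delta_\ell}.$$

### 4.2 The Densities Can Be Sampled

Let $w$ be $(\ell,2\lambda)$-good, and let $S$ be the set from Lemma 13. For $i\in S$, put $\tilde x_i=C_S^{-1/2}(x_i-\mu_S)$. Then

$$\sum_{i\in S}\tilde x_i=0,\qquad\sum_{i\in S}\tilde x_i\tilde x_i^\top=I,\qquad\|\tilde x_i\|^2\le4\lambda,$$

where the last bound uses Fact A1. Let $h=\tau/(16\lambda)$, so that $h\tau/4=\Lambda$.

**The proposal.** Draw $c\in\mathbb Z^S$ with probability $e^{-\Lambda\|c\|_1}/Z$, and independently draw $\theta\sim\mathcal N(0,I)$. Set

$$z=\theta+h\sum_{i\in S}c_i\tilde x_i,\qquad y=\mu_S+\frac{C_S^{1/2}z}{\gamma(|S|-\ell)}.\tag{6}$$

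Here $Z=(1+2/(4nN-1))^{|S|}\le e^{2/(3N)}$. Therefore $Z\le2$ and $\Pr[c\ne0]\le1/N$. The pair $(c,y)$ determines $\theta$ and has density

$$r(c,y)=\frac{(\gamma(|S|-\ell))^d}{Z(2\pi)^{d/2}\sqrt{\det C_S}}\exp\big(-\Lambda\|c\|_1-\tfrac12\|\theta\|^2\big).$$

**Lemma 15 (Decoding).** Given $y$, and hence $z$, a deterministic local search with at most $\|z\|^2$ steps finds $c=c(y)$ such that $\theta=z-h\sum_ic_i\tilde x_i$ satisfies

$$\max_{i\in S}|\langle\theta,\tilde x_i\rangle|\le\tau,\qquad\langle\theta,z\rangle\ge\|\theta\|^2+\Lambda\|c\|_1.$$

*Proof.* Start at $c=0$. While changing one coordinate by $\pm1$ lowers $\frac12\|\theta\|^2+\frac{h\tau}2\|c\|_1$ by more than $h\tau/8$, make the first such change. This takes at most $\|z\|^2/\Lambda$ steps.

Adding $\sigma\in\{\pm1\}$ to $c_i$ changes $\frac12\|\theta\|^2$ by at most $-h\sigma\langle\theta,\tilde x_i\rangle+h\tau/8$. So at termination $|\langle\theta,\tilde x_i\rangle|\le3\tau/4$. When $c_i\ne0$, considering the move toward zero gives $\operatorname{sign}(c_i)\langle\theta,\tilde x_i\rangle\ge\tau/4$. Substitute this into $\langle\theta,z\rangle=\|\theta\|^2+h\sum_ic_i\langle\theta,\tilde x_i\rangle$. ∎

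**Lemma 16 (Domination).** If $\det A_w\le e^\eta V_{2k-\ell}(x)$, then $q_\ell(x,y)\le r(c(y),y)$ for all $y$.

*Proof.* Take $c$ and $\theta$ from Lemma 15, and let $(t,u)$ satisfy (5). We evaluate (5) at $s=\mathbf 1_{S^c}$, which has $|s|\le2\ell$, and at $f=\langle\theta,C_S^{-1/2}(\cdot-\mu_S)\rangle$.

We have $f(y)\ge0$ and $\sum_{i\in S}u_i\ge|S|-\ell$. Hence

$$\sum_{i\in S}u_i\gamma f(y)\ge\langle\theta,z\rangle,\qquad\sum_{i\in S}u_if(x_i)^2\le\|\theta\|^2,$$

$$-\gamma\sum_{i\in S}u_if(x_i)=\gamma\sum_{i\in S}(1-u_i)\langle\theta,\tilde x_i\rangle\ge-\gamma\tau\ell\ge-\eta\ell.$$

Since $\eta\ell+\psi(3\ell)\le10\psi(\ell)$, we obtain

$$Q_\ell(x,y)\ge\tfrac12\|\theta\|^2+\Lambda\|c\|_1-10\psi(\ell).$$

By Fact A1 and Lemma 13, $|S|\det C_S=\det A_S\le e^{4\lambda\ell+\eta}V_{2k-\ell}(x)$. Also $|S|-\ell\ge n-3\ell\ge n/2$ and $d+1\le4\lambda n$. Therefore

$$\frac{q_\ell(x,y)}{r(c(y),y)}\le\frac Z4\,e^{\eta/2+2\lambda\ell-\psi(\ell)}\Big(1-\frac{3\ell}n\Big)^{-(d+1)}\le\frac{e^{1/2}}2e^{26\lambda\ell-\eta\ell}\le1.\qquad∎$$

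> **Algorithm 2: $\mathtt{Sample}(x,\ell)$**
>
> 1. Run $\mathtt{Weights}(x,\ell)$. If it returns nothing, return nothing. Otherwise call its output $w$.
> 2. Draw $(c,y)$ from the proposal (6) for $w$.
> 3. If $c=c(y)$, return $y$ with probability $q_\ell(x,y)/r(c,y)$. In all other cases return nothing.

By (4), Lemma 16 applies to this $w$, so step 3 is well defined. The returned point has density exactly $q_\ell(x,\cdot)$. This completes the proof of Lemma 6.

### 4.3 The Densities Are Accurate (Proof of Lemma 10)

Write $\mathcal E(f)=\sum_if(x_i)^2$. On spread data,

$$f(x_i)^2\le_{6k}\tfrac\lambda2\mathcal E(f)\le_{6k}\lambda\sum_p(1-s_p)f(x_p)^2.$$

So the all-ones vector is $(j,\lambda)$-good for every $j$, and $e^{-\eta}\det A\le V_j(x)\le\det A$.

**Tail bound.** Apply Lemma 16 with $w=\mathbf 1$ and $S=[n]$. It shows that $q_\ell$ is dominated by the density of $y$ under that proposal. Except with probability $2/N$, the proposal has $c=0$ and $\|\theta\|\le\sqrt d+\sqrt{2\Lambda}$. This proves part 2.

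**Total mass.** Keep $S=[n]$, and now put $z=\gamma nC^{-1/2}(y-\mu_x)$. Call $z$ *typical* if $\|z\|^2\le4d$ and $|\langle z,\tilde x_i\rangle|\le\tau/4$ for all $i$. Since $\|\tilde x_i\|^2\le\lambda/2$, a standard Gaussian is typical with probability at least $3/4-2ne^{-4\Lambda}\ge1/2$.

We claim that $Q_\ell(x,y)\le\|z\|^2/2$ for typical $z$. Part 1 then follows by integrating, because $V_{2k-\ell}(x)\le n\det C$.

Let $f_0=\langle z,C^{-1/2}(\cdot-\mu_x)\rangle$, and write $f=f_0+g$. Using $\sum_i\tilde x_i=0$ and $\sum_i\tilde x_i\tilde x_i^\top=I$, completing the square gives

$$\sum_iF_i(f)=\tfrac12\|z\|^2-\tfrac12\mathcal E(g).$$

Taking $u=\mathbf 1$ in (5), it suffices to certify

$$-\sum_is_iF_i(f)\le_{6k}\tfrac12\mathcal E(g)+\psi(|s|).$$

Put $\omega_i=g(x_i)-g(y)$. Since $f_0(y)\ge0$ and $|f_0(x_i)|\le\tau/4$, assumption (2) gives

$$-F_i(f)\le\gamma\tau/4+\tau^2/16+\gamma\omega_i+g(x_i)^2\le\eta/2+\gamma\omega_i+g(x_i)^2.$$

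By (R2) and spreadness, it remains to show

$$\gamma\sum_is_i\omega_i\le_{6k}\tfrac14\mathcal E(g)+\tfrac\eta2|s|+\nu|s|^2.\tag{7}$$

Fact A1 gives $g(y)^2\le\big(1/n+\|z\|^2/(\gamma n)^2\big)\mathcal E(g)\le2\mathcal E(g)/n$. It also gives $1/n\le\lambda/2$.

*Case 1: $3\gamma^2\lambda\le\nu$.* We have $\omega_i^2\le2g(x_i)^2+2g(y)^2\le3\lambda\mathcal E(g)$. With $v=A^{1/2}g$, this means $\omega_i=\langle e_i,v\rangle$ for vectors with $\|e_i\|^2\le3\lambda$. Therefore

$$\gamma\sum_is_i\omega_i\le_{6k}\tfrac14\|v\|^2+\gamma^2\Big\|\sum_is_ie_i\Big\|^2\le_{6k}\tfrac14\mathcal E(g)+3\gamma^2\lambda|s|^2.$$

The last step compares coefficients of monomials. This proves (7).

*Case 2: $12\gamma^2\xi\le\eta$.* Evaluating the spread inequality at $f\equiv1$ and $|s|=6k$ shows $6k/n\le\xi$. Hence

$$\sum_is_i\omega_i^2\le_{6k}2\xi\mathcal E(g)+\tfrac4n|s|\mathcal E(g)\le_{6k}6\xi\mathcal E(g).$$

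Now (7) follows from $\gamma\omega_i\le\eta/2+\gamma^2\omega_i^2/(2\eta)$. ∎

## 5 Subgaussian Data Are Spread

For a matrix $X$ with rows $x_1,\dots,x_n$, define

$$\sigma_b(X)=\inf\Big\{\sigma>0:\ \sum_is_i\langle x_i,v\rangle^2\le_b\sigma^2\|v\|^2\Big\}.$$

**Lemma 17.** Let $2\le d\le n$, $1\le b\le n$ and $\Gamma=d\sqrt n+n$. If the rows of $X$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, then

$$\mathbb E\,\sigma_b(X)^2\lesssim d+\min\big\{b\sqrt{d\log n},\ \sqrt{b\Gamma}\log n\big\}.$$

*Proof of Lemma 11.* All conclusions are affine invariant, so assume $\mu=0$ and $\Sigma=I$. Let $b=6k$.

The function $\sigma_b$ is a seminorm. For the triangle inequality, apply (R2) to

$$\langle x+x',v\rangle^2\le(1+c)\langle x,v\rangle^2+(1+1/c)\langle x',v\rangle^2$$

and optimize over $c>0$. By (R1) and (R2), $\sigma_b$ is at most the spectral norm, and it does not increase when we shrink rows or delete columns.

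Let $G$ be a standard Gaussian $n\times d$ matrix. Pad it with Gaussian columns to width $\bar d\ge\log n$. The row lengths are independent of the row directions, and their maximum has expectation $O(\sqrt{\bar d})$. Lemma 17 in dimension $\bar d$ therefore gives $\mathbb E\sigma_b(G)\lesssim\sqrt{\chi(k)}$.

The data matrix $X$ is an $O(K)$-subgaussian vector in $\mathbb R^{nd}$. By Fact A3 and Gaussian concentration,

$$\big(\mathbb E\,\sigma_b(X)^\Lambda\big)^{1/\Lambda}\lesssim\mathbb E\sigma_b(G)+\sqrt\Lambda\lesssim\sqrt{\chi(k)}.$$

Markov's inequality gives $\sigma_b(X)^2\lesssim\chi(k)$, except with probability $e^{-\Lambda}\le\beta/8$.

Assume also the event of Fact A2. It gives the leverage bound and the bounds on $C$ and $\mu_x$. For $f=c+\langle v,\cdot\rangle$, using $k\le\chi(k)$ and $A\succeq nI/2$,

$$\sum_is_if(x_i)^2\le_b2|s|c^2+2\sum_is_i\langle x_i,v\rangle^2\le_bO(\chi(k))\|f\|^2\le_b\xi\sum_if(x_i)^2.\qquad∎$$

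### 5.1 Proof of Lemma 17

Let $D=\operatorname{diag}(s)$, and define

$$M=X^\top DX,\qquad H=D(XX^\top-dI)D,\qquad B_i=x_ix_i^\top-I.$$

Let $g_{ij}=\langle x_i,x_j\rangle$ and $\bar g=\max\{\sqrt d,\max_{i\ne j}|g_{ij}|\}$. Concentration on the sphere gives $\mathbb E\bar g^4\lesssim d^2\log^2n$. We have

$$\operatorname{tr}B_i=0,\qquad\operatorname{tr}B_iB_j=g_{ij}^2-d,\qquad B_i^2=(d-2)B_i+(d-1)I.$$

**Two conversion rules.** Let $Y(s)$ be a symmetric matrix with entries of degree at most $3$, and let $t>0$.

(i) If $\|Y\|_F^2\le_bt^2$ or $\|Yv\|^2\le_bt^2\|v\|^2$, then $v^\top Yv\le_bt\|v\|^2$. The first hypothesis implies the second, by Lagrange's identity on each row of $Y$. Then use

$$2t(t\|v\|^2-v^\top Yv)=\|tv-Yv\|^2+(t^2\|v\|^2-\|Yv\|^2).$$

(ii) If $u^\top Hu\le_bt\|u\|^2$, then $\sigma_b(X)^2\le t':=d+t$. Substituting $u=DXv$ gives $\|Mv\|^2\le_bt'v^\top Mv$. Then use

$$t'(t'\|v\|^2-v^\top Mv)=\|t'v-Mv\|^2+(t'v^\top Mv-\|Mv\|^2).$$

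The substitution in (ii) raises degrees in $s$ by one. We apply it only to certificates whose $p_j$ and $p_j'$ have degrees at most $4$ and $3$, so Definition 8 is respected.

**The first bound.** The matrix $H$ has zero diagonal, so $\|H\|_F^2\le_b\bar g^2b^2$. Rules (i) and (ii) give $\sigma_b^2\le d+b\bar g$.

**Cycles.** Define matrices $M_3$ and $M_4$ by

$$M_3[i,(j,l)]=\operatorname{tr}B_iB_jB_l,\qquad M_4[(i,l),(j,m)]=\operatorname{tr}B_iB_jB_lB_m$$

when the indices are distinct, and by zero otherwise. Lemma 19 shows

$$\mathbb E\|M_3\|\lesssim\sqrt{nd}\,\Gamma\log^3n,\qquad\mathbb E\|M_4\|\lesssim\Gamma^2\log^4n.\tag{8}$$

Put $T_3=s^\top M_3(s\otimes s)$ and $T_4=(s\otimes s)^\top M_4(s\otimes s)$. For any matrix $J$ and any $c>0$, the expression $\|J\|(c\|p\|^2+\|p'\|^2/c)-2p^\top Jp'$ is a sum of squares in $(p,p')$. With (R2), this yields

$$T_4\le_bb^2\|M_4\|,\qquad\pm T_3\le_bb^{3/2}\|M_3\|,\qquad|s|T_3\le_bb^{5/2}\|M_3\|.$$

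For a large absolute constant $C_1$, define $\zeta>0$ by

$$\zeta^2=C_1\big(b^2\|M_4\|+\min\{b,d\}\,b^{3/2}\|M_3\|+\bar g^4(b^3+db^2)\big).$$

Since $\min\{b,d\}\le\sqrt{bd}$ and $b,d\le n$, (8) gives $\mathbb E\zeta^2\lesssim b^2\Gamma^2\log^4n$. As $b\le\sqrt{b\Gamma}$, it now suffices to prove $\sigma_b^2\lesssim d+b+\sqrt\zeta$.

**Case 1: $b\le d$.** Expand $\operatorname{tr}H^4$ over closed walks $(i,j,l,m)$. The walks with $i=l$ or $j=m$ contribute at most $2\bar g^4|s|^3$, coefficient by coefficient. For distinct indices,

$$g_{ij}g_{jl}g_{lm}g_{mi}=\operatorname{tr}\big[(B_i+I)(B_j+I)(B_l+I)(B_m+I)\big].$$

This expands into one trace of four factors, four traces of three factors, and terms of size $O(\bar g^2)$. Thus

$$\|H^2\|_F^2\le_bT_4+4(|s|-3)T_3+O(\bar g^2)|s|^4+2\bar g^4|s|^3\le_b\zeta^2,$$

where we used $b\le d\le\bar g^2$. Apply (i) to $H^2$, then (i) to $H$, and then (ii). This gives $\sigma_b^2\le d+\sqrt\zeta$.

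**Case 2: $b>d$.** Let $U=\sum_{i\ne j}s_is_jB_iB_j$, a symmetric matrix. Then $\operatorname{tr}U^2$ is the sum of $s_is_js_ls_m\operatorname{tr}B_iB_jB_lB_m$ over $i\ne j$ and $l\ne m$. We group its terms.

- Distinct indices contribute $T_4$.
- The terms whose only coincidence is $j=l$, or is $i=m$, together contribute $2(d-2)T_3$ plus cubic monomials with coefficients $O(\bar g^4)$. This follows from the formula for $B_i^2$.
- If $j=l$ and $i=m$, the coefficient is $(d-2)^2(g_{ij}^2-d)+(d-1)^2d=O(d\bar g^4)$.
- If $i=l$, the coefficient is
$$(g_{ij}^2-d)(g_{im}^2-d)-2(g_{ij}g_{jm}g_{mi}-g_{ij}^2-g_{im}^2+d)+g_{jm}^2-d.$$
This is $O(\bar g^4)$ even when $j=m$, because $|g_{jm}|\le d\le\bar g^2$. The terms with $j=m$ are symmetric.

Hence

$$\|U\|_F^2\le_bT_4+2(d-2)T_3+O(\bar g^4)(|s|^3+d|s|^2)\le_b\zeta^2.$$

Let $Y=M-(|s|+(d-2)/2)I$. The formula for $B_i^2$ gives

$$Y^2=U+\big((d-1)|s|+(d-2)^2/4\big)I.$$

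Applying (i) to $U$ and then to $Y$ shows $\sigma_b^2\le\sqrt{\zeta+db+d^2}+b+d$, as required. ∎

## Appendix A: Preliminaries

A random vector $x$ with mean $\mu$ and covariance $\Sigma$ is *subgaussian with parameter $K$* if $\|\langle x-\mu,v\rangle\|_{\psi_2}\le K\sqrt{v^\top\Sigma v}$ for all $v$. For matrices, $\|\cdot\|$ denotes the spectral norm.

**Fact A1 (Schur complement).** We have $\det A_S=|S|\det C_S$. If $A_S\succ0$, then

$$(1,y)^\top A_S^{-1}(1,y)=1/|S|+\|y-\mu_S\|_{C_S}^2.$$

This quantity is the maximum of $f(y)^2/\sum_{i\in S}f(x_i)^2$ over affine $f\ne0$.

**Fact A2 (Concentration; see [Ver18]).** Let the $x_i$ be i.i.d. subgaussian with $\mu=0$ and $\Sigma=I$, and let $n/\bar d$ exceed a large enough constant. With probability $1-\beta/8$,

$$\max_i\|x_i\|^2\lesssim\bar d,\qquad\tfrac n2I\preceq A\preceq2nI,\qquad\|\mu_x\|^2\lesssim\frac{d+\log(1/\beta)}n.$$

**Fact A3 (Talagrand's comparison, in the form of [vH25, Theorem 1.1]).** Let $X$ be a centered random vector with $\|\langle X,v\rangle\|_{\psi_2}\le K\|v\|$ for all $v$, and let $G$ be standard Gaussian. There is an absolute constant $c$ such that $\mathbb E\phi(X)\le\mathbb E\phi(cKG)$ for every convex $\phi$.

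**Fact A4 (Noncommutative Khintchine inequality of Lust-Piquard and Pisier).** Let $J_e$ be matrices with both dimensions at most $m$, where $m\ge2$. For independent standard Gaussians $g_e$,

$$\mathbb E\Big\|\sum_eg_eJ_e\Big\|\lesssim\sqrt{\log m}\,\Big(\Big\|\sum_eJ_eJ_e^\top\Big\|^{1/2}+\Big\|\sum_eJ_e^\top J_e\Big\|^{1/2}\Big).$$

The two terms on the right are the norms of the matrices obtained by appending $e$ to the column index and to the row index, respectively.

## Appendix B: Deferred Proofs

**Lemma 18 (Solving the Programs).** On rational data of total bit length $B$, the routine $\mathtt{Weights}$ can be implemented in time $\mathrm{poly}(B)$. If $V_\ell(x)>0$, then $\tilde Q_\ell(x,y)$ can be computed in time $\mathrm{poly}(B,\log(2+\|y\|))$.

*Proof.* Each constraint has the form $0\le_bP$ with $b\ge4k\ge8$. Here $P$ is a quadratic form in $v=f$ or in $v=(1,f)$, and has degree at most $2$ in $s$. When $v=f$, taking the quadratic part of a certificate lets us assume that its polynomials are linear in $v$. Define

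$$\operatorname{def}(P)=\inf\{t:0\le_bP+t\|v\|^2\}.$$

This function is convex. It is Lipschitz in the coefficients of $P$, since $\pm Mv_av_c\le_b\|v\|^2$ for every monomial $M$ in $s$ of degree at most $10$.

Evaluating a certificate at all $s$ with $|s|\le5$ bounds the values of its polynomials there. Möbius inversion then bounds their coefficients. So the Gram matrices of a near-optimal certificate have norm at most $\mathrm{poly}(n)$ times the largest coefficient of $P$. We can therefore compute $\operatorname{def}(P)$ by minimizing $t$ plus the $\ell_1$ norm of the residual coefficients, over bounded $t$ and bounded positive semidefinite Gram matrices. The ellipsoid method [GLS88] does this in time polynomial in the input length and the number of accurate bits.

*Weights.* Choose $\kappa=2^{-\mathrm{poly}(B)}$ so that every nonsingular $A_S$ satisfies $A_S\succeq2\kappa I$. By Lemma 13, every $(j,\lambda_j)$-good $w$ has $A_w\succeq A_S/2\succeq\kappa I$.

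Let $P_i(w)$ be the right side of (3) minus its left side, with $\lambda'=\lambda_j$. The conditions $\operatorname{def}(P_i(w))\le0$ and $A_w\succeq\kappa I$ are convex in $w$, and $(\det A_w)^{1/(d+1)}$ is concave. Run the ellipsoid method over $\{w\in[0,1]^n:|w|\ge n-j\}$ with tolerance $\iota=2^{-\mathrm{poly}(B)}$. It either shows that no $(j,\lambda_j)$-good vector exists, or finds $w$ with the following properties:

- $A_w\succeq\kappa I/2$;
- $\operatorname{def}(P_i(w))<\iota$ for all $i$;
- $\det A_w$ is at least $e^{-\eta}$ times the determinant of every $(j,\lambda_j)$-good vector.

Take $n\iota\le\kappa/4$ and sum the approximate constraints over $i$. This gives

$$\tfrac\kappa4\|f\|^2\le_{6k-j}n\lambda_j\sum_pw_p(1-s_p)f(x_p)^2.\tag{9}$$

Adding $4\iota/\kappa$ times (9) to each approximate constraint removes its error. The threshold becomes $\lambda_j(1+4n\iota/\kappa)$, which is at most $\lambda_{j+1}$ for small enough $\iota$.

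*Energy.* Program (5) is convex in $(t,u)$. Setting $s=0$ and $f=0$ shows $t\ge-\psi(\ell)$. Take $u$ to be the output of $\mathtt{Weights}(x,\ell)$. By (9) and completing squares, the constraint has $\operatorname{def}\le-2^{-\mathrm{poly}(B)}$ for some $t\le2^{\mathrm{poly}(B)}(1+\|y\|^2)$.

Mix an approximate optimizer with an exponentially small multiple of this strictly feasible point. The result is exactly feasible and has value at most $Q_\ell+\eta$. By the Lipschitz bound, the solver needs only polynomially many bits of $y$ and of the parameters. ∎

**Lemma 19 (Cycle Matrices).** The bounds (8) hold.

*Proof.* Let $r\in\{3,4\}$. Color the indices in $[n]$ independently and uniformly with $r$ colors. Keep only the entries of $M_r$ whose $a$-th index in the trace has color $a$, for every $a$. The average of this matrix over colorings is $r^{-r}M_r$.

For a fixed coloring, the kept entries are distributed as a submatrix of a decoupled matrix. In that matrix the $r$ factors come from independent families, and the indices are unrestricted. It suffices to bound its expected norm.

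This norm is a seminorm in each family. For independent standard Gaussian vectors $g,g'$, the matrix $B_i$ is distributed as

$$\mathbb E\big[gg^\top-g'g'^\top\ \big|\ g/\|g\|\big].$$

Also $gg^\top-g'g'^\top$ is distributed as $gg'^\top+g'g^\top$. By Jensen's inequality and the triangle inequality, we may replace every $B_i$ by $g_ig_i'^\top$ at a total cost of $2^r$.

Now expand the trace in coordinates. The indices form a cycle of length $2r$ that alternates between *sample vertices*, of range $n$, and *coordinate vertices*, of range $d$. Each edge carries an independent Gaussian matrix.

Apply Fact A4 to the edges one at a time. All dimensions stay $n^{O(1)}$, so this costs a factor $O(\log^rn)$. It leaves $2^{2r}$ deterministic matrices, one for each way of sending the edges to the rows or to the columns.

Fix one of them. Let $\mathcal R$ consist of the original row vertices and the endpoints of the edges sent to the rows. Define $\mathcal C$ in the same way for the columns. Every vertex lies in $\mathcal R\cup\mathcal C$. After we drop zero rows and columns, an entry is $1$ if its row and column agree on $\mathcal R\cap\mathcal C$, and is $0$ otherwise. The matrix is thus a direct sum of all-ones blocks. Its squared norm is $(nd)^r$ divided by the product of the ranges of the vertices in $\mathcal R\cap\mathcal C$.

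Every edge lies within $\mathcal R$ or within $\mathcal C$. Hence $\mathcal R\cap\mathcal C$ meets every path from an original row vertex to an original column vertex. The number of such paths with two edges is $p=2$ when $r=3$, and $p=4$ when $r=4$. A coordinate vertex lies on at most one of them, and a sample vertex on at most two. So the product of the ranges is at least $\min\{d,\sqrt n\}^p$.

Since $nd/\min\{d,\sqrt n\}\le\Gamma$, the norm is at most $\sqrt{nd}\,\Gamma$ for $r=3$ and at most $\Gamma^2$ for $r=4$. ∎
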